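\documentclass[reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\Cbp}{\mathcal C_{b,p}(\R^d)}
\newcommand{\lc}{\preceq_{\mathrm c}}
\newcommand{\lic}{\preceq_{\mathrm{icx}}}

\title[Convex Dual Potentials by Two-Point Splitting]{Weak Optimal Transport: Convex Dual Potentials by Two-Point Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In weak optimal transport the cost may depend nonlinearly on the conditional laws of a coupling. Pramenkovi\'c proved that convex potentials suffice in the dual problem exactly when the cost decreases along the convex order.

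We give a short, elementary derivation of this theorem from the standard duality formula. The minimum of a potential and a centered average of two of its translates has the same conjugate as the potential itself, and repeating this operation makes the potential convex. The derivation needs no measurable selection, no formula for the convex hull and no perturbation of the potential.
\end{abstract}

\maketitle

\section{Introduction}

The weak transport problem of Gozlan, Roberto, Samson and Tetali \cite{GRST} assigns a cost to the entire distribution into which a point is spread. Like the classical problem, it has a dual formulation in terms of potentials.

We first fix notation. Let $X$ be a Polish space and $p\in[1,\infty)$. We denote by $\PP(X)$ the Borel probability measures on $X$, and by $\PP_p(\R^d)$ those on $\R^d$ with finite $p$-th moment, endowed with the $p$-Wasserstein topology. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$, and $\pi_x$ is the conditional law under $\pi$ of the second coordinate given the first. The class $\Cbp$ consists of the continuous $\psi:\R^d\to\R$ such that $-K\le\psi\le K(1+|\cdot|^p)$ for some constant $K$. We abbreviate $\rho(f):=\int f\,d\rho$.

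Let $C:X\times\PP_p(\R^d)\to[0,\infty]$ be jointly lower semicontinuous (lsc). The primal problem is to minimize $\int C(x,\pi_x)\,d\mu(x)$ over $\pi\in\Pi(\mu,\nu)$. The dual problem is to maximize $\mu(\psi^C)-\nu(\psi)$ over $\psi\in\Cbp$, where
\[
 \psi^C(x):=\inf_{\rho\in\PP_p(\R^d)}\ \rho(\psi)+C(x,\rho)
\]
is the \emph{$C$-conjugate} of $\psi$.

For several costs, only convex $\psi$ are needed. This holds for barycentric costs \cite[Theorem 2.11]{GRST}, \cite[Theorem 1.1]{GJ}, and for the martingale Benamou--Brenier problem \cite[Proposition 3.5]{BBST}. Pramenkovi\'c \cite{Pr} found the exact condition behind these examples. Write $\rho_1\lc\rho_2$ if $\rho_1(f)\le\rho_2(f)$ for every convex $f:\R^d\to\R$. Call $C$ \emph{$\lc$-decreasing} if $\rho_1\lc\rho_2$ implies $C(x,\rho_1)\ge C(x,\rho_2)$ for every $x\in X$.

\begin{theorem}[{\cite[Theorem 1.1]{Pr}}]\label{main}
Let $C:X\times\PP_p(\R^d)\to[0,\infty]$ be lsc, and convex in its second argument. The identity
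\begin{equation}\label{eq:main}
 \inf_{\pi\in\Pi(\mu,\nu)}\int C(x,\pi_x)\,d\mu(x)
 =\sup_{\substack{\psi\in\Cbp\\ \psi\textnormal{ convex}}}\mu(\psi^C)-\nu(\psi)
\end{equation}
holds for all $\mu\in\PP(X)$ and $\nu\in\PP_p(\R^d)$ if and only if $C$ is $\lc$-decreasing.
\end{theorem}

This note gives a simpler proof of Theorem \ref{main}. As in \cite{GRST,BBST,Pr}, we start from the unrestricted duality formula and replace each potential by a convex minorant with the same conjugate. That formula, Theorem \ref{duality} below, is the only result on transport that we quote. It is used in the same way in \cite{Pr}, and it involves neither the convex order nor convex potentials.

The simplification lies in the replacement step, which carries the work in \cite{Pr}. The argument of \cite[Lemmas 2.1 and 2.3]{Pr}, which extends that of \cite[Proposition 3.5]{BBST}, represents the convex hull of $\psi$ at each point as an infimum over measures. It then chooses nearly optimal measures by von Neumann's uniformization theorem and mixes them. The mixture need not have a finite $p$-th moment, so one must also perturb $\psi$ to $\psi+\frac1n|\cdot|^p$, estimate the moment, and pass to the limit in the perturbed hulls.

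We instead fix a single way of splitting a point into two, and apply it on the open set where it lowers $\psi$. There is then nothing to select, and moments stay finite because the jumps are bounded. Running through a dense sequence of splittings produces the convex minorant directly.

Iterations of this kind are classical. Repeated two-point averaging is how Kohn and Strang \cite{KS} obtain rank-one convex envelopes, and applying each of countably many averaging operations infinitely often is the scheme of Poincar\'e's balayage method \cite{Po}. Iterating the minimum of a function and its average is also a standard construction in potential theory and optimal stopping; see \cite{GB} for such nonlinear operators in connection with transport. Our contribution is to use this scheme to preserve the $C$-conjugate one splitting at a time.

\medskip

Section \ref{prelim} contains two short lemmas and the statement of the duality formula. Section \ref{proofs} proves Theorem \ref{main} and its analogue for increasing convex functions. We do not revisit the further results of \cite{Pr}, such as those on dual attainment and on abstract cones.

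\section{Preliminary Results}\label{prelim}

\subsection{Two-Point Averages}
Let
\[
 S:=\{(t,u,v)\in(0,1)\times\R^d\times\R^d:\ tu+(1-t)v=0\}.
\]
For $s=(t,u,v)\in S$ and $f:\R^d\to\R$, put
\[
 M_sf(y):=t\,f(y+u)+(1-t)\,f(y+v).
\]
In this notation, the definition of convexity reads
\begin{equation}\label{eq:convex}
 f\text{ is convex}\quad\Longleftrightarrow\quad f\le M_sf\ \text{ for all }s\in S.
\end{equation}
Fix a sequence $(s_n)_{n\ge0}$ that lists each point of a countable dense subset of $S$ infinitely often. We write $\wedge$ for the pointwise minimum.

\begin{lemma}\label{iteration}
Let $\psi_0\in\Cbp$ and $\psi_{n+1}:=\psi_n\wedge M_{s_n}\psi_n$. The functions $\psi_n$ belong to $\Cbp$ and decrease to a convex function $\psi_\infty\in\Cbp$.
\end{lemma}

\begin{proof}
By induction, $\psi_n$ is continuous and $\inf\psi_0\le\psi_{n+1}\le\psi_n\le\psi_0$. Hence $\psi_n\in\Cbp$, and the limit $\psi_\infty$ exists and lies between $\inf\psi_0$ and $\psi_0$. For $n\ge m$,
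\[
 \psi_\infty\le\psi_{n+1}\le M_{s_n}\psi_n\le M_{s_n}\psi_m .
\]
The set $\{s_n:n\ge m\}$ is dense in $S$, and $s\mapsto M_s\psi_m(y)$ is continuous for each $y$. Therefore $\psi_\infty\le M_s\psi_m$ for all $s\in S$. Letting $m\to\infty$ gives $\psi_\infty\le M_s\psi_\infty$, so $\psi_\infty$ is convex by \eqref{eq:convex}. A finite convex function on $\R^d$ is continuous, so $\psi_\infty\in\Cbp$.
\end{proof}

\subsection{Conjugates and Duality}
The monotonicity of the cost enters only through the next lemma.

\begin{lemma}\label{step}
If $C$ is $\lc$-decreasing, then $(\psi\wedge M_s\psi)^C=\psi^C$ for all $\psi\in\Cbp$ and $s\in S$.
\end{lemma}

\begin{proof}
Write $s=(t,u,v)$ and let $A$ be the open set $\{M_s\psi<\psi\}$. Given $\rho\in\PP_p(\R^d)$, move the mass at each $y\in A$ to $y+u$ and $y+v$, in proportions $t$ and $1-t$, and leave the rest in place. The resulting probability measure $\widetilde\rho$ is given by
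\begin{equation}\label{eq:split}
 \widetilde\rho(f)=\int_A M_sf\,d\rho+\int_{\R^d\setminus A}f\,d\rho .
\end{equation}
No mass travels farther than $|u|+|v|$, so $\widetilde\rho\in\PP_p(\R^d)$. We have $\rho\lc\widetilde\rho$ by \eqref{eq:convex}, and $\widetilde\rho(\psi)=\rho(\psi\wedge M_s\psi)$ by the choice of $A$. Thus, for every $x\in X$,
\[
 \psi^C(x)\le\widetilde\rho(\psi)+C(x,\widetilde\rho)\le\rho(\psi\wedge M_s\psi)+C(x,\rho).
\]
Taking the infimum over $\rho$ gives $\psi^C\le(\psi\wedge M_s\psi)^C$. The opposite inequality holds because $\psi\wedge M_s\psi\le\psi$.
\end{proof}

Finally, we state the duality theorem of Backhoff-Veraguas, Beiglb\"ock and Pammer for the target space $\R^d$. As noted in \cite[Section 1.3.2]{BBP}, the function $\psi^C$ is universally measurable. It is bounded from below, so $\mu(\psi^C)\in(-\infty,\infty]$ is well defined.

\begin{theorem}[{\cite[Theorem 1.3]{BBP}}]\label{duality}
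Let $C:X\times\PP_p(\R^d)\to[0,\infty]$ be lsc, and convex in its second argument. For all $\mu\in\PP(X)$ and $\nu\in\PP_p(\R^d)$,
\begin{equation}\label{eq:duality}
 \inf_{\pi\in\Pi(\mu,\nu)}\int C(x,\pi_x)\,d\mu(x)=\sup_{\psi\in\Cbp}\mu(\psi^C)-\nu(\psi).
\end{equation}
\end{theorem}

\section{Proof of the Main Theorems}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $C$ is $\lc$-decreasing. Let $\psi\in\Cbp$, and let $\psi_n\downarrow\psi_\infty$ be the sequence of Lemma \ref{iteration} with $\psi_0=\psi$. By Lemma \ref{step}, $\psi_n^C=\psi^C$ for every $n$. Dominated convergence gives $\rho(\psi_\infty)=\inf_n\rho(\psi_n)$ for each $\rho\in\PP_p(\R^d)$. Exchanging two infima, we obtain
\[
 \psi_\infty^C(x)=\inf_\rho\,\inf_n\,\bigl[\rho(\psi_n)+C(x,\rho)\bigr]=\inf_n\psi_n^C(x)=\psi^C(x).
\]
Since $\psi_\infty\le\psi$, it follows that
\[
 \mu(\psi_\infty^C)-\nu(\psi_\infty)\ge\mu(\psi^C)-\nu(\psi).
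\]
As $\psi_\infty\in\Cbp$ is convex, restricting the supremum in \eqref{eq:duality} to convex functions does not change its value. This is \eqref{eq:main}.

For the converse we argue as in \cite{Pr}. The only coupling of $\delta_x$ and $\nu$ is $\delta_x\otimes\nu$, so \eqref{eq:main} with $\mu=\delta_x$ becomes
\[
 C(x,\nu)=\sup_{\substack{\psi\in\Cbp\\ \psi\text{ convex}}}\psi^C(x)-\nu(\psi).
\]
Each term of the supremum is $\lc$-decreasing in $\nu$, and hence so is $C(x,\nu)$.
\end{proof}

The same proof covers the order $\lic$, whose test functions are the convex functions that are increasing (that is, nondecreasing) in each coordinate.

\begin{theorem}[{\cite[Theorem 3.1]{Pr}}]
Theorem \ref{main} remains true if $\lc$ is replaced by $\lic$ and the supremum in \eqref{eq:main} is taken over increasing convex $\psi\in\Cbp$.
\end{theorem}

\begin{proof}
Enlarge $S$ by requiring only that $tu+(1-t)v\ge0$ coordinatewise. If $f$ is increasing and convex, then
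\[
 f(y)\le f\bigl(y+tu+(1-t)v\bigr)\le M_sf(y)\qquad\text{for all }s=(t,u,v)\in S.
\]
Conversely, if $f\le M_sf$ for all $s\in S$, then $f$ is convex as before, and the choice $u=v\ge0$ shows that it is increasing. So \eqref{eq:convex} now characterizes increasing convex functions. The constraint defining $S$ was used only through \eqref{eq:convex}, so the proofs of both lemmas and of Theorem \ref{main} carry over word for word.
\end{proof}

\begin{remark}
Although the proof does not use it, the function $\psi_\infty$ in Lemma \ref{iteration} is the convex hull of $\psi_0$. Indeed, if $g$ is convex and $g\le\psi_n$, then $g\le M_{s_n}g\le M_{s_n}\psi_n$, whence $g\le\psi_{n+1}$. We thus also recover the identity $\psi^C=(\operatorname{conv}\psi)^C$ of \cite[Lemma 2.3]{Pr}.
\end{remark}

\begin{remark}
To obtain \eqref{eq:main}, we used the inequality $C(x,\widetilde\rho)\le C(x,\rho)$ only for the splittings \eqref{eq:split}, with $tu+(1-t)v=0$ and $A$ open. By the converse half of Theorem \ref{main}, a cost as in that theorem is therefore $\lc$-decreasing as soon as it does not increase under these splittings.
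\end{remark}

\begin{thebibliography}{9}

\bibitem{BBP}
J.~Backhoff-Veraguas, M.~Beiglb\"ock, and G.~Pammer.
\newblock Existence, duality, and cyclical monotonicity for weak transport costs.
\newblock \emph{Calc. Var. Partial Differential Equations}, 58:Paper No.~203, 2019.

\bibitem{BBST}
J.~Backhoff-Veraguas, M.~Beiglb\"ock, W.~Schachermayer, and B.~Tschiderer.
\newblock Existence of Bass martingales and the martingale Benamou--Brenier problem in $\R^d$.
\newblock arXiv:2306.11019.

\bibitem{GB}
N.~Ghoussoub and M.~Bowles.
\newblock Ergodic properties of Kantorovich operators.
\newblock arXiv:2401.00322.

\bibitem{GJ}
N.~Gozlan and N.~Juillet.
\newblock On a mixture of Brenier and Strassen theorems.
\newblock \emph{Proc. Lond. Math. Soc.}, 120:434--463, 2020.

\bibitem{GRST}
N.~Gozlan, C.~Roberto, P.-M. Samson, and P.~Tetali.
\newblock Kantorovich duality for general transport costs and applications.
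\newblock \emph{J. Funct. Anal.}, 273:3327--3405, 2017.

\bibitem{KS}
R.~V. Kohn and G.~Strang.
\newblock Optimal design and relaxation of variational problems, II.
\newblock \emph{Comm. Pure Appl. Math.}, 39:139--182, 1986.

\bibitem{Po}
H.~Poincar\'e.
\newblock Sur les \'equations aux d\'eriv\'ees partielles de la physique math\'ematique.
\newblock \emph{Amer. J. Math.}, 12:211--294, 1890.

\bibitem{Pr}
F.~Pramenkovi\'c.
\newblock Weak optimal transport: When is the dual potential convex?
\newblock arXiv:2507.07200, 2025.

\end{thebibliography}

\end{document}
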